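# ASYMPTOTICS OF NONLINEAR SLICED INVERSE REGRESSION WITH SLICES OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Nonlinear sliced inverse regression rests on an operator whose eigenvalues $\lambda_k$ are the squared nonlinear canonical correlations of $x$ and $y$. For linear functions of $x$, Zhu and Ng (1995) showed that a fixed number of observations per slice is enough. We apply their estimator to all functions that are constant on slices of $x$, with $c$ observations in each slice of $y$ and $d$ in each slice of $x$, where $(c-1)(d-1)>1$. For every distribution with finite mean square contingency, this estimator has a phase transition at $\theta=\{(c-1)(d-1)\}^{-1/2}$. An explicit transform of the $k$th sample eigenvalue converges to $\max(\lambda_k,\theta)$. The sample eigenvector has an explicit non-zero limiting correlation with its target if $\lambda_k$ is simple and exceeds $\theta$, and is asymptotically orthogonal to every fixed function if $\lambda_k\le\theta$. If the joint density relative to the product of the marginals is bounded away from zero and infinity, a simple eigenvalue above $\theta$ is estimated at the root $n$ rate whenever its two canonical functions have finite 4-variation. If $d\to\infty$, however slowly, and $c,d=o(n)$, finite contingency alone makes each sample eigenvalue consistent, even for $c=2$.

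*Key words and phrases:* Dimension reduction, eigenvalues and eigenvectors, maximal correlation, phase transition, random regular graphs, sliced inverse regression.

## 1. Introduction

In the model of Li (1991),
$$y=f(\beta_1^\top x,\ldots,\beta_K^\top x,\varepsilon),\tag{1.1}$$
with $\varepsilon$ independent of $x$, sliced inverse regression (SIR) looks for the span of the $\beta$'s through the matrix $E\{\mathrm{Cov}(x|y)\}$. It needs a linearity condition on $x$, and it can miss directions. Both defects come from admitting only linear functions of $x$. If $Tg=E\{g(x)|y\}$, then for every square integrable $g$
$$E\{\mathrm{Var}(g(x)|y)\}=\langle g,\Lambda g\rangle,\qquad \Lambda=I-T^*T.\tag{1.2}$$

Suppose that the joint law has a square integrable density with respect to the product of its marginals. Then $T^*T$ has eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ with orthonormal eigenfunctions $\xi_k$, and the density is $\sum\lambda_k^{1/2}\phi_k(y)\xi_k(x)$, where $\phi_k=\lambda_k^{-1/2}T\xi_k$ (Lancaster (1958)). Hence the $\xi_k(x)$ with $\lambda_k>0$ carry all the information in $x$ about $y$. Under (1.1) they are functions of the $K$ indices, with no linearity condition. The number $\lambda_1^{1/2}$ is the maximal correlation (Rényi (1959)). This eigen analysis underlies the ACE method of Breiman and Friedman (1985) and the generalized SIR of Lee, Li and Chiaromonte (2013).

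The consistency theory of these methods uses a smoothing parameter that vanishes slowly enough, so that ever more observations are averaged. See Fukumizu, Bach and Gretton (2007) and, for recent rates for generalized SIR, Choi, Tang and Li (2026). Linear SIR is different. Hsing and Carroll (1992) obtained root $n$ consistency with two observations per slice, and Zhu and Ng (1995) did so for any fixed number, for the eigenvalues and eigenvectors as well as the matrix. Does this survive when the matrix is replaced by the operator (1.2)? The noise is then not small in operator norm, so their perturbation argument is unavailable. We show that, for the natural extension of their estimator, exactly the part of the spectrum above an explicit threshold survives.

Slicing both variables turns the sample into a biregular bipartite graph, and the closest earlier results concern such graphs. For independent $x$ and $y$, Theorem 1 is the analogue of Friedman's (2008) second eigenvalue theorem due to Brito, Dumitriu and Harris (2022). For the degree regular block model, which has finitely many vertex types, Banks, Mohanty and Raghavendra (2021) found outlying eigenvalues above the threshold of Kesten and Stigum (1966) and conjectured that there are no others. The preprint arXiv:2612.17118 proves strong convergence for that model by the polynomial method and locates its outliers. Graphs with independent edges are treated by Bordenave, Lelarge and Massoulié (2018) and Stephan and Massoulié (2022). Here the graph is built from ranks, and its kernel is an arbitrary square integrable density. It may have infinite rank, be unbounded, vanish on large sets and be nowhere continuous.

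Our proof borrows three ideas. Locating the spectrum through the first correction to the mean spectral measure comes from Haagerup and Thorbjørnsen (2005) and Schultz (2005); see also Chen, Garza-Vargas, Tropp and van Handel (2024). Resolvents are combined with edge switchings as in Bauerschmidt, Huang and Yau (2019). The contraction in Lemma 2 is of the kind used by Froese, Hasler and Spitzer (2007). The main new step is Lemma 3, which makes switching work for every square integrable density.

## 2. Assumptions and Main Results

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$. A vector $x$ is ordered through any fixed Borel injection into the line, for example along a space-filling curve. Ties are broken at random. The randomized probability integral transforms $u_i$ of $y_i$ and $v_i$ of $x_i$ are then uniform on $[0,1]$ and give the same orderings. Put $\omega_i=(u_i,v_i)$. Our basic condition is finite mean square contingency:

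**(A)** *The law of $(x,y)$ has a square integrable density with respect to the product of its marginals.*

Equivalently, $\omega_i$ has a density $w\in L^2([0,1]^2)$. We work on this scale, so that $Tf(u)=\int w(u,v)f(v)\,dv$ and $\sum\lambda_k=\|w\|_2^2$. Condition (A) holds for non-singular normal laws. It also holds for $y=g(x)+\varepsilon$ with normal $\varepsilon$, any bounded measurable $g$ and any law of $x$.

Let $c,d\ge2$ divide $n$. Cut the sample into consecutive slices of size $c$ in the order of $y$, and again into slices of size $d$ in the order of $x$. Let $P$ and $Q$ be the projections of $\mathbb R^n$ that average over $y$-slices and $x$-slices, and put
$$a=c-1,\quad b=d-1,\quad\theta=(ab)^{-1/2},\quad R=\frac{cP-I}{a},\quad S=\frac{dQ-I}{b}.\tag{2.1}$$
Thus $R$ and $S$ replace each entry by the mean of the other entries in its slice.

Write $\langle f,g\rangle_n=n^{-1}\sum f_ig_i$, and identify a function of $u$ or of $v$ with its vector of sample values. The estimator of Zhu and Ng for (1.2), the average of the sample variances within $y$-slices, is $\langle g,(I-R)g\rangle_n$. We restrict it to the range of $Q$, which amounts to running their procedure on the indicators of the $x$-slices. Let $\ell_0\ge\ell_1\ge\cdots$ be the eigenvalues of $QRQ$ on that range, with eigenvectors $\hat\xi_k$ orthonormal for $\langle\cdot,\cdot\rangle_n$. The function
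$$\Psi(\lambda)=\lambda+\frac{1-\lambda}{d}\Big\{1+\frac1{(c-1)\lambda}\Big\}\tag{2.2}$$
increases on $[\theta,1]$. Define $\hat\lambda_k\in[\theta,1]$ by $\Psi(\hat\lambda_k)=\max\{\ell_k,\Psi(\theta)\}$.

**Theorem 1.** *Assume* (A), *and let $c,d$ be fixed with $ab>1$. Then for every fixed $k$,*
$$\ell_k\xrightarrow{p}\Psi\{\max(\lambda_k,\theta)\},\qquad\hat\lambda_k\xrightarrow{p}\max(\lambda_k,\theta).$$

With eleven observations per slice, for instance, every eigenvalue above $0.1$ is estimated consistently, under no smoothness condition. By (3.14) below, the $\hat\lambda_k>\theta$ are precisely the real eigenvalues of $RS$ that exceed $\theta$. So the divisor $c-1$ of Zhu and Ng, used on both sides, removes the whole asymptotic bias. The limits agree with those of Bao, Hu, Pan and Zhou (2019) for normal vectors of dimensions $n/c$ and $n/d$, although our indicator vectors have a single non-zero entry.

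**Theorem 2.** *Under the conditions of Theorem* 1, *let $f\in L^2[0,1]$ be a function of $v$. If $\lambda_k>\theta$ is simple, then*
$$\langle\hat\xi_k,f\rangle_n^2\xrightarrow{p}\Omega(\lambda_k)\langle\xi_k,f\rangle^2,\qquad\Omega(\lambda)=\frac{d(ab\lambda^2-1)}{(ab\lambda-1)(1+b\lambda)}.\tag{2.3}$$
*If $\lambda_k\le\theta$, then $\langle\hat\xi_k,f\rangle_n\xrightarrow{p}0$.*

Since $\Omega(\lambda)<1$ for $\theta<\lambda<1$, such an eigenvector always contains a fixed proportion of noise. Nevertheless its eigenvalue can converge at the parametric rate.

**Theorem 3.** *Assume the following three conditions:*

(i) *$c$ and $d$ are fixed and $ab>1$.*

(ii) *$w$ is bounded away from zero and infinity.*

(iii) *$\lambda_k$ is simple and $\lambda_k>\theta$.*

*Put $\sigma_n^2=\|(I-Q)\xi_k\|_n^2+\|(I-P)\phi_k\|_n^2$. Then*
$$\hat\lambda_k-\lambda_k=O_p(n^{-1/2}+\sigma_n^2).\tag{2.4}$$
*In particular, $\sqrt n(\hat\lambda_k-\lambda_k)=O_p(1)$ if $\xi_k$ and $\phi_k$ have finite 4-variation.*

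Finite 4-variation of $g$ means that $\sum|g(t_{i+1})-g(t_i)|^4$ is bounded over all increasing sequences in $[0,1]$. It gives $\sigma_n^2=O(n^{-1/2})$ by the Cauchy–Schwarz inequality. It follows from bounded variation, or from a Hölder condition of order $1/4$, the familiar barrier for quadratic functionals (Bickel and Ritov (1988)). It also holds for Lipschitz functions on $[0,1]^p$, $p\le4$, ordered along the Hilbert curve. No smoothness is required of $w$ or of the other eigenfunctions. Condition (ii) holds, for example, for $y=g(x)+\varepsilon$ with bounded $g$ and logistic $\varepsilon$.

**Theorem 4.** *Assume* (A). *Let $c\ge2$ and $d$ depend on $n$, with $d\to\infty$ and $c,d=o(n)$. Then $\ell_k\xrightarrow{p}\lambda_k$ for every fixed $k$. If $\lambda_k>0$ is simple, then $\langle\hat\xi_k,\xi_k\rangle_n^2\xrightarrow{p}1$.*

No minimal growth of $d$ is needed, not even a logarithmic one. We do not obtain a limit law in Theorem 3, and $\theta$ is a threshold for the estimator studied here, not a bound for all estimators.

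## 3. Proofs

Until Section 3.6, $c$ and $d$ are fixed and $D=\max(c,d)\ge3$. Constants $C$ do not depend on $n$. Approximation by Lipschitz functions shows that, for fixed $f,g\in L^2[0,1]$ and any $c,d=o(n)$,
$$\|(I-Q)f(v)\|_n+\|(I-P)g(u)\|_n\xrightarrow{p}0.\tag{3.1}$$

Take the slices as vertices, and let observation $j$ be an edge joining its $y$-slice $\alpha_j$ to its $x$-slice $\beta_j$. A double edge counts as a cycle. Let $A$ be the adjacency matrix, $N$ its $(n/c)\times(n/d)$ block, and $t_0\ge t_1\ge\cdots$ the eigenvalues of $N^\top N$. Put
$$\tau(\zeta)=(1+a\zeta)(1+b\zeta)/\zeta=\tau(\theta^2/\zeta),\qquad s_*=\sqrt a+\sqrt b=\tau(\theta)^{1/2}.$$
Since $\ell_k=(t_k/d-1)/a$ and $\Psi=(\tau/d-1)/a$, Theorem 1 says that $t_k\xrightarrow{p}\tau\{\max(\lambda_k,\theta)\}$.

### 3.1. Paths and cycles

Let $H$ be a bipartite graph with degrees at most $D$ and edges $1,\ldots,l$, where $l\le2n/3$. Every path or cycle in the sample obeys this bound, because $D\ge3$. Let $p_H$ be the probability, given $\omega_1,\ldots,\omega_l$, that these observations form a copy of $H$.

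At each vertex of $H$, connect the incident edges by a tree of pairs, called *links*. The *gap* of a link $\{i,j\}$ is $u_i-u_j$ at a $y$-vertex and $v_i-v_j$ at an $x$-vertex. We claim that
$$p_H\le\prod_{\rm links}n^{-1}K_n({\rm gap}),\qquad K_n(t)=n\exp\{D-n|t|/(10D)\}.\tag{3.2}$$
Suppose there are $r$ links at $y$-vertices. The intervals spanned by the observations at these vertices must be disjoint and contain at most $Dr$ of the other $u_i$. Their total length $L$ is at least $D^{-1}\sum|{\rm gap}|$. By Markov's inequality, $\Pr\{{\rm Bin}(n-l,L)\le Dr\}\le\exp(Dr-nL/5)$. The geometric mean of this bound and its analogue for $x$ gives (3.2).

Convolution with $K_n$ is bounded on $L^2$ and $L^\infty$, uniformly in $n$. Integrating (3.2) along a path gives a product of Hilbert–Schmidt operators and convolutions, and along a cycle it gives the trace of such a product. Hence, for $f_i\ge0$ and a constant $C_0$ depending only on $D$,
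$$E\sum_{\rm paths}\prod_{i=1}^lf_i(\omega_{j_i})\le nC_0^l\prod_i\|f_iw\|_2,\qquad E\sum_{\rm cycles}\prod_{i=1}^lf_i(\omega_{j_i})\le C_0^l\prod_i\|f_iw\|_2.\tag{3.3}$$

**Lemma 1.** *For fixed $r\ge1$ and a function $f\in L^2[0,1]$ of $v$,*
$$\langle f,R(SR)^{r-1}f\rangle_n\xrightarrow{p}\langle f,(T^*T)^rf\rangle,\qquad(ab)^rE\,{\rm tr}(RS)^r\to\sum_{l\mid r}\sum_k(ab\lambda_k)^l.$$

**Proof.** Let $H$ be a fixed disjoint union of paths and cycles. Fix distinct locations for its vertices, and write each gap as $t/n$. Whether a linked pair shares a slice depends on the number of observations in its gap and on the rank of its lower member modulo $c$ or $d$. For almost all locations, these counts and residues are asymptotically independent, the counts being Poisson with means $|t|$ and the residues uniform.

To see this, note that their joint characteristic function is, up to a unimodular factor, the $(n-l)$th power of an expectation over one observation. For the trivial character of the residues it has the Poisson limit, since $w\in L^2$ gives probability $o(1/n)$ to the product of two gaps. For a non-trivial character the expectation tends to $E\{F(u)F'(v)\}$, where $F,F'$ are unimodular step functions and one of them jumps at a vertex location. This has modulus one only if $TT^*F=F$ and $T^*TF'=F'$. These eigenspaces have finite dimension, so their step functions have only finitely many jump points in all. For almost all locations the power therefore tends to zero.

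Each $y$-link thus contributes to $\lim p_H$ the factor $E[1-\{1+{\rm Poi}(|t|)\}/c]_+$. Its integral over $t$ is $2\sum_{i<c}(1-i/c)=a$, where $i\ge1$. An $x$-link gives $b$. By dominated convergence, for continuous $f_i$,
$$n^{\#\rm links}\int p_H\prod f_i(\omega_i)\,d\omega\to a^{\#y\text{-links}}\,b^{\#x\text{-links}}\int\prod f_i,\tag{3.4}$$
where linked coordinates are identified on the right. The bounds leading to (3.3) extend this to $f_i\in L^2$.

For bounded $f$, the quantity $na^rb^{r-1}\langle f,R(SR)^{r-1}f\rangle_n$ is a sum over non-backtracking walks with $2r$ edges. By (3.3), the expected number of these walks that are not paths is $O(1)$. Only $O(n)$ pairs of paths intersect. Applying (3.4) to one path and to two disjoint paths gives the first assertion. It extends to $L^2$ because $\|R\|,\|S\|\le1$.

Next, $(ab)^r{\rm tr}(RS)^r$ counts closed, cyclically non-backtracking walks with $2r$ edges. By (3.4), those winding around a cycle of length $2l$, $l\mid r$, contribute $(ab)^l{\rm tr}(T^*T)^l$ in the limit. Any other walk covers a connected graph with more edges than vertices. It remains to show that a fixed graph of this kind has $o(1)$ copies in expectation.

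By (3.2), the copies with $w\le L$ on every edge contribute $O(1/n)$ for fixed $L$. Any other copy contains either a cycle with an edge on which $w>L$, or a cycle with an attached path ending in such an edge. Each of these configurations lies in a bounded number of copies. Put $\epsilon(L)=\|w1_{\{w>L\}}\|_2$. By (3.3) the first kind contributes at most $C\epsilon(L)$. For the second kind, integrate out the path in (3.2). This multiplies one kernel on the cycle by a function $h$ of one coordinate, with $0\le h\le C$ and $\|h\|_2\le C\epsilon(L)$. The contribution is at most $C\|wh\|_2\le C\{\epsilon(L')+L'\epsilon(L)\}$ for any $L'$. Let $n$, $L$ and $L'$ tend to infinity in turn. ∎

### 3.2. Deterministic resolvent estimates

Let $|{\rm Re}\,z|\le2D$ and $0<\eta={\rm Im}\,z\le1$. We write $X\lesssim Y$, or $X=O_\eta(Y)$, if $|X|\le C\eta^{-C}Y$ with $C$ independent of $n$ and $z$. Put $G=(A-z)^{-1}$. The resolvent $\Gamma$ of any subgraph has norm at most $1/\eta$, and its diagonal entries have imaginary parts at least $\eta/C$.

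A superscript $(J)$ denotes deletion of the set $J$ of edges, whose adjacency matrix is $A_J$. Then
$$\Gamma^{(J)}=(I+\Gamma^{(J)}A_J)\Gamma=\Gamma(I+A_J\Gamma^{(J)}).\tag{3.5}$$
Let $\gamma_{kk'}$ be the sum of $|\Gamma_{oo'}|$ over the ends $o$ of edge $k$ and $o'$ of edge $k'$. The rows of $\Gamma$ have norm at most $1/\eta$, so $\sum_{k'}\gamma_{kk'}^2\lesssim1$.

Let $o,o'$ be any vertices, let $o(k),o'(k)$ be any choices of an end of each edge $k$, and let $|L_k|,|L'_k|\le1$. Then
$$\sum_{k\ne k'}|\Gamma^{(kk')}_{oo'}-\Gamma_{oo'}|\lesssim n,\tag{3.6}$$
$$\sum_{k\ne k'}|\Gamma^{(kk')}_{o(k)o'(k')}|^2\lesssim n,\qquad\sum_{k\ne k'}L_kL'_{k'}\Gamma^{(kk')}_{o(k)o'(k')}\lesssim n.\tag{3.7}$$
The first bound follows from $\Gamma^{(J)}-\Gamma=\Gamma(A_J+A_J\Gamma^{(J)}A_J)\Gamma$ and the bound on rows. For (3.7), write
$$\Gamma^{(kk')}=(I+\Gamma^{(k)}A_k)\,\Gamma\,(I+A_{k'}\Gamma^{(kk')}).$$
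The entries between ends of $k$ and ends of $k'$ are thus $O_\eta(\gamma_{kk'})$, which gives the first half. Since $\Gamma^{(kk')}-\Gamma^{(k')}=\Gamma^{(k')}A_k\Gamma^{(kk')}$, replacing $\Gamma^{(kk')}$ by $\Gamma^{(k')}$ in the last factor changes these entries by $O_\eta(\gamma_{kk'}^2)$. The resulting entry is $p_k^\top\Gamma p'_{k'}$, where $p_k,p'_k$ depend only on $k$, are supported on its ends and have norm $O_\eta(1)$. The vectors $\sum L_kp_k$ and $\sum L'_kp'_k$ have norm $O_\eta(\sqrt n)$, and the terms $k=k'$ total $O_\eta(n)$. This gives the second half.

The infinite $(c,d)$-biregular tree has adjacency norm $s_*$, and $s_*$ lies in the support of its spectral measures $\mu_y,\mu_x$ at the two kinds of vertex (Godsil and Mohar (1988)). Let $m_y,m_x$ be the diagonal resolvent entries at the two ends of a deleted edge of this tree. Then
$$1/m_y=-z-am_x,\qquad1/m_x=-z-bm_y.\tag{3.8}$$
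The measure $\mu_*=\mu_y/c+\mu_x/d$ has Stieltjes transform $m_*=(m_y/c+m_x/d)/(1-m_ym_x)$. Taking imaginary parts in (3.8) gives
$$ab|m_ym_x|^2=\Big(1+\frac\eta{a\,{\rm Im}\,m_x}\Big)^{-1}\Big(1+\frac\eta{b\,{\rm Im}\,m_y}\Big)^{-1}\le1-\eta^2/C.\tag{3.9}$$
For the sample graph put
$$g_j=G^{(j)}_{\alpha_j\alpha_j},\qquad g'_j=G^{(j)}_{\beta_j\beta_j},\qquad\delta_j=G^{(j)}_{\alpha_j\beta_j},\qquad\|\delta\|^2=\sum_j|\delta_j|^2.$$
On a tree every $\delta_j$ would vanish.

**Lemma 2.** *There is a non-random $\kappa(z)\lesssim1$ such that*
$$\sum_j(|g_j-m_y|^2+|g'_j-m_x|^2)\lesssim\|\delta\|^2,\qquad{\rm tr}\,G-nm_*=\kappa\sum_j\delta_j+O_\eta(\|\delta\|^2).$$

**Proof.** Put $\Delta_j=(1+\delta_j)^2-g_jg'_j$. Solving (3.5) on the two ends of $j$ gives
$$G_{\alpha_j\alpha_j}=g_j/\Delta_j,\quad G_{\beta_j\beta_j}=g'_j/\Delta_j,\quad G_{\alpha_j\beta_j}=\{\delta_j(1+\delta_j)-g_jg'_j\}/\Delta_j.$$
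In particular $1/\Delta_j\lesssim1$. Divide the equation $\{(A-z)G\}_{\alpha_j\alpha_j}=1$ by $G_{\alpha_j\alpha_j}$ and substitute. With $k$ ranging over the edges at $\alpha_j$, we get
$$\frac1{g_j}=-z-\sum_{k\ne j}g'_k+\varepsilon_j,\qquad\varepsilon_j=\sum_k\frac{\delta_k(1+\delta_k)}{g_k}-\frac{\delta_j(2+\delta_j)}{g_j}.\tag{3.10}$$

Let $\tilde g_j=-(z+\sum_{k\ne j}g'_k)^{-1}$. By (3.8) and the Cauchy–Schwarz inequality,
$$\frac{|\tilde g_j-m_y|^2}{{\rm Im}\,\tilde g_j}=\frac{|m_y|^2|\sum_{k\ne j}(g'_k-m_x)|^2}{\eta+\sum_{k\ne j}{\rm Im}\,g'_k}\le|m_y|^2\sum_{k\ne j}\frac{|g'_k-m_x|^2}{{\rm Im}\,g'_k}.$$
Both $g_j$ and $\tilde g_j$ lie in the convex set $\{|g|\le1/\eta,\ {\rm Im}\,g\ge\eta^3/C\}$, on which $|g-m_y|/({\rm Im}\,g)^{1/2}$ has Lipschitz constant $O_\eta(1)$. Also $g_j-\tilde g_j\lesssim|\varepsilon_j|$. Put $U^2=\sum|g_j-m_y|^2/{\rm Im}\,g_j$, and define $U'$ likewise from $g'_j$ and $m_x$. Then
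$$U\le\sqrt a|m_y|U'+O_\eta(\|\delta\|),\qquad U'\le\sqrt b|m_x|U+O_\eta(\|\delta\|),$$
the second inequality following by symmetry. With (3.9) this proves the first assertion.

Now expand (3.10) to first order and sum over $j$:
$$\sum(g_j-m_y)=am_y^2\sum(g'_j-m_x)-(c-2)m_y\sum\delta_j+O_\eta(\|\delta\|^2).$$
By (3.9), this equation and its mirror image form a linear system with inverse $O_\eta(1)$. So both sums are non-random multiples of $\sum\delta_j$, up to $O_\eta(\|\delta\|^2)$. Expanding ${\rm tr}\,G=\sum_j(g_j/c+g'_j/d)/\Delta_j$ to first order completes the proof. ∎

### 3.3. Switching

**Lemma 3.** *Under* (A), $E\|\delta\|^2\lesssim1$ *and* $E\sum_j\delta_j\lesssim1$.

**Proof.** *Step 1: good edges.* Let $\chi(\omega,\omega')$ be the indicator that $1/M\le w\le M$ at all four points $(u,v)$, $(u',v')$, $(u,v')$, $(u',v)$. Put $\bar\chi(\omega)=E\chi(\omega,\omega_1)$. Call $\omega$, or an edge with that value, *good* if $\bar\chi(\omega)\ge1/M$, and *bad* otherwise.

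Let $Z$ be the set of points with $0<w<\infty$ that are bad for every $M$. The rectangles with all four corners in $Z$ form a null set. By two applications of the Cauchy–Schwarz inequality their measure is at least $|Z|^4$. Hence $|Z|=0$, and $\epsilon_M=\|w1_{\rm bad}\|_2\to0$ as $M\to\infty$.

Let $V_j$ be the vertex set of the component containing $j$ in the graph formed by $j$ and the bad edges. By (3.3) and exchangeability, this component reaches distance $l$ from $j$ with probability at most $C(C_0\epsilon_M)^l$. We fix $M$ so large that $E|V_j|^{10}\le C$ and $C_0\epsilon_M<1$.

Call $j$ *exceptional* if it lies on a cycle of the subgraph induced on $V_j$. In that case the components of $\alpha_j$ and $\beta_j$ formed by the bad edges other than $j$ either coincide or are joined by a second edge. So $j$ lies on a cycle with at most two good edges. By (3.3), the expected number of exceptional edges is at most $C\sum_{l\ge2}l^3C_0^l\epsilon_M^{l-2}<\infty$. They contribute $O_\eta(1)$ to both expectations.

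*Step 2: expansion at the boundary.* Let $\partial V_j$ be the set of edges $e$ with one end $e^-$ in $V_j$ and the other end $e^+$ outside. These edges are good. Let $\Gamma$ be the resolvent of the graph with $V_j$ removed, and $A^\circ$ the adjacency matrix of the subgraph induced on $V_j$ with $j$ deleted. By Schur's formula, the restriction of $G^{(j)}$ to $V_j$ is
$$\Big(A^\circ-z-\sum_{e,e'\in\partial V_j}\Gamma_{e^+e'^+}1_{e^-}1_{e'^-}^\top\Big)^{-1}.$$
Let $F$ be the same inverse with the terms $e\ne e'$ omitted. Let $F^0$ be obtained from $F$ by replacing each $\Gamma_{e^+e^+}$ by $m(e)$, which is $m_y$ or $m_x$ according to the type of $e^+$. All three inverses have norm at most $1/\eta$. The matrix $F^0$ depends only on $j$ and the induced subgraph. If $j$ is not exceptional, then $F_{\alpha_j\beta_j}=0$.

Put
$$s_j^2=\sum_{e\ne e'\in\partial V_j}|\Gamma_{e^+e'^+}|^2,\qquad q_j^2=\sum_{e\in\partial V_j}|G^{(e)}_{e^+e^+}-m(e)|^2.$$
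Schur's formula also gives $G^{(e)}_{e^+e^+}-\Gamma_{e^+e^+}\lesssim\min(1,s_j^2)$, so $\|F-F^0\|\lesssim s_j+q_j$. The omitted terms have norm at most $D|V_j|s_j$. For non-exceptional $j$, the resolvent identity therefore gives $\delta_j\lesssim|V_j|s_j$ and
$$\delta_j=\sum_{e\ne e'}F^0_{\alpha_je^-}F^0_{e'^-\beta_j}\Gamma_{e^+e'^+}+O_\eta\big(|V_j|^3s_j^2+q_j^2/|V_j|\big).\tag{3.11}$$

For every vertex $o$,
$$\sum_{j:\,o\in V_j}|V_j|^{-1}\le D,\tag{3.12}$$
because each such $j$ touches the bad component of $o$, and $V_j$ contains that component. By Lemma 2, $\sum q_j^2/|V_j|\lesssim\|\delta\|^2$.

Let $\sum^*$ run over triples $(j,e,e')$ with $e\ne e'$ in $\partial V_j$. It now suffices to prove
$$E\sum\nolimits^*B\,\Phi(\Gamma_{e^+e'^+})\lesssim1\tag{3.13}$$
in two cases:

(I) $\Phi(t)=|t|^2$ and $B=|V_j|^3$.

(II) $\Phi(t)=t$, and $B$ is the coefficient in (3.11), taken to be zero for exceptional $j$.

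In both cases $B$ is determined by $j$, $e^-$, $e'^-$ and the subgraph induced on $V_j$.

*Step 3: choosing partners.* For a given triple, let $(k,k')$ run over pairs of distinct edges with no end in $V_j$. Put
$$\Theta_{kk'}=\frac{\chi(\omega_e,\omega_k)\chi(\omega_{e'},\omega_{k'})}{n^2\bar\chi(\omega_e)\bar\chi(\omega_{e'})},\qquad\Theta=\sum_{k\ne k'}\Theta_{kk'}.$$
Let $r_e=|n^{-1}\sum_{i=1}^n\chi(\omega_e,\omega_i)-\bar\chi(\omega_e)|$. Then $Er_e^4\le C/n^2$ and $|\Theta-1|\le C(r_e+r_{e'}+|V_j|/n)$. Using $|V_j|^4r_e^2\le nr_e^4/|V_j|+|V_j|^9/n$ and (3.12), we obtain
$$E\sum\nolimits^*|V_j|^3(\Theta-1)^2\le C.$$

We may therefore insert the factor $\Theta$ in (3.13). In case (I) this follows from $1\le2\Theta+4(\Theta-1)^2$. In case (II) it follows from the Cauchy–Schwarz inequality, once case (I) is established. By (3.6) we may then replace $\Gamma$ by $\Gamma^{(kk')}$, at a cost of $O_\eta(n^{-1}E\sum_j|V_j|^5)=O_\eta(1)$. We are left with
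$$E\sum\nolimits^*B\sum_{k\ne k'}\Theta_{kk'}\Phi(\Gamma^{(kk')}_{e^+e'^+}).$$

*Step 4: the switch.* Fix the five indices and the types of $e^+$ and $e'^+$. Let $k^+,k'^+$ be the ends of $k,k'$ of those types. Define $V\subset V_j$ in the same way as $V_j$, but without using the edges $e,e'$. When $e,e'$ are good, $V=V_j$. So we may define $B$ and $\Gamma$ from $V$, and absorb into $\Theta_{kk'}$ the indicator that $e,e'$ are good. The remaining restriction is the event
$$\{e^-,e'^-\in V;\ \ e^+,e'^+\notin V;\ \ k,k'\text{ have no end in }V\}.$$

Exchange the coordinate of $\omega_e$ that determines $e^+$ with the same coordinate of $\omega_k$, and do likewise for $e'$ and $k'$. This involution preserves Lebesgue measure and both sets of order statistics. It preserves the displayed event. On that event it leaves $V$, $B$ and $\Gamma^{(kk')}$ unchanged, and it interchanges $e^+$ with $k^+$ and $e'^+$ with $k'^+$.

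The indicators $\chi$ are invariant, and where they equal one each exchange alters the joint density by a factor of at most $M^4$. The change of variables therefore turns our expectation into
$$E\sum B\,n^{-2}\sum_{k\ne k'}L(\omega_e,\omega_k)L'(\omega_{e'},\omega_{k'})\Phi(\Gamma^{(kk')}_{k^+k'^+}),\qquad0\le L,L'\le M^5.$$
Here the outer sum runs over triples with $e,e'\in\partial V$. By (3.7) the inner sum is $O_\eta(n)$. For each $j$ there are at most $C|V_j|^2$ triples, and $B\lesssim|V_j|^3$. The total is $O_\eta(n^{-1}E\sum_j|V_j|^5)=O_\eta(1)$. ∎

### 3.4. Proofs of Theorems 1 and 2

We use the Helffer–Sjöstrand formula (see Davies (1995)). For any integer $L$, a smooth function $h$ supported in $(-2D,2D)$ has an extension $\tilde h$, supported in ${\rm supp}\,h\times[-1,1]$, such that
$$|\bar\partial\tilde h(z)|\le C_L\|h\|_{C^{L+1}}|{\rm Im}\,z|^L,\qquad h(t)=\frac1\pi\int\frac{\bar\partial\tilde h(z)}{t-z}\,d^2z.$$
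Let $\nu_n$ be the mean counting measure of the eigenvalues of $A$, minus $n\mu_*$. It is supported in $[-D,D]$, and by Lemmas 2 and 3 its Stieltjes transform is $O_\eta(1)$. Hence $|\nu_n(h)|\le C\|h\|_{C^{L+1}}$ for a fixed $L$, uniformly in $n$.

To identify the limit we use the Ihara formula (Bass (1992)) in the form
$$\det(I-\zeta abRS)=(1-\zeta)^{n-n/c-n/d}(1+a\zeta)^{n/c-n/d}\prod_i\zeta\{\tau(\zeta)-t_i\}.\tag{3.14}$$
It can be checked on the common invariant subspaces of $P$ and $Q$ of dimension one or two. For $z\notin[-s_*,s_*]$, let $\zeta$ be the root of $\tau(\zeta)=z^2$ with $|\zeta|<\theta$. For large $|z|$, logarithmic differentiation of (3.14) gives
$${\rm tr}\,G=nm(z)-\frac{2z\zeta}{1-ab\zeta^2}\sum_{r\ge1}(ab\zeta)^r{\rm tr}(RS)^r,\tag{3.15}$$
where the function $m$ depends only on $c$ and $d$. Lemma 1 shows that $n^{-1}E\,{\rm tr}\,G\to m$. Since $\nu_n/n\to0$, we have $m=m_*$.

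By (3.15) and Lemma 1, every moment of $\nu_n$ converges. Polynomials are dense in $C^{L+1}[-2D,2D]$, so $\nu_n$ converges on all smooth functions to a compactly supported distribution $\nu$. For large $|z|$ the Stieltjes transform of $\nu$ is
$$-\frac{2z\zeta}{1-ab\zeta^2}\sum_{q\ge1}\sum_k\frac{ab\lambda_k\zeta^q}{1-ab\lambda_k\zeta^q}.$$
Because $\sum\lambda_k<\infty$ and $\theta<1$, this is meromorphic off $[-s_*,s_*]$. Its only poles come from the terms with $q=1$ and $\lambda_k>\theta$. Such a term has the same principal parts as $2z/\{\tau(\lambda_k)-z^2\}$. By Stieltjes inversion, for every smooth $h$ supported in $(s_*^2,\infty)$,
$$E\sum_ih(t_i)\to\sum_{\lambda_k>\theta}h\{\tau(\lambda_k)\}.\tag{3.16}$$

We turn to the eigenvectors. Let $N_r$ be the matrix counting non-backtracking walks with $2r$ edges between $x$-slices. Then $N_0=I$, $N_1=N^\top N-dI$, $N_2=(N^\top N-a-b)N_1-daI$, and
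$$N_{r+1}=(N^\top N-a-b)N_r-abN_{r-1},\qquad r\ge2.$$
Summing the generating function gives, for small $\zeta$,
$$\sum_i\frac{\langle\hat\xi_i,f\rangle_n^2}{\tau(\zeta)-t_i}=\frac{\zeta}{(1-\zeta)(1+a\zeta)}\Big\{\|Qf\|_n^2+\frac db\sum_{r\ge1}(ab\zeta)^r\langle Qf,R(SR)^{r-1}Qf\rangle_n\Big\}.$$
Consider the measure with masses $\langle\hat\xi_i,f\rangle_n^2$ at the $t_i$. By (3.1) and Lemma 1 it converges weakly in probability to a measure $\mu_f$ with
$$\int\frac{d\mu_f(t)}{\tau(\zeta)-t}=\sum_\lambda\frac{\|\Pi_\lambda f\|^2\,\zeta(1+a\lambda\zeta)}{(1-\zeta)(1+a\zeta)(1-ab\lambda\zeta)}.$$
Here the $\Pi_\lambda$ are the eigenprojections of $T^*T$, including that for $\lambda=0$. The residue at $\zeta=\theta^2/\lambda$ shows that, above $s_*^2$, the measure $\mu_f$ consists of masses $\Omega(\lambda)\|\Pi_\lambda f\|^2$ at the points $\tau(\lambda)$ with $\lambda>\theta$. There is no atom at $s_*^2$: as $\zeta\uparrow\theta$, the transform is $O\{(\theta-\zeta)^{-1}\}$, while $\tau(\zeta)-s_*^2=O\{(\theta-\zeta)^2\}$.

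Let $\lambda>\theta$ have multiplicity $r$, and let $J$ be a small interval around $\tau(\lambda)$. By polarization, the $r\times r$ matrix $\sum_{t_i\in J}\langle\hat\xi_i,\xi_k\rangle_n\langle\hat\xi_i,\xi_l\rangle_n$, formed from the eigenfunctions for $\lambda$, tends to $\Omega(\lambda)I_r$. So $J$ contains at least $r$ of the $t_i$ with probability tending to one. By (3.16) their expected number tends to $r$, so there are exactly $r$ with probability tending to one.

Also by (3.16), for each $\epsilon>0$ the probability that any other $t_i$ exceeds $s_*^2+\epsilon$ tends to zero. Finally, ${\rm tr}(RS)^r$ is non-negative with bounded mean, so (3.15) gives $n^{-1}{\rm tr}\,G\xrightarrow{p}m_*$ for large $|z|$. Since $s_*\in{\rm supp}\,\mu_*$, the number of $t_i$ above $s_*^2-\epsilon$ tends to infinity. This proves Theorem 1. Theorem 2 now follows from the description of $\mu_f$. ∎

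### 3.5. Proof of Theorem 3

Write $\lambda,\hat\lambda,\xi,\phi$ for the quantities with index $k$, and put $s=t_k^{1/2}$. We may assume $s>s_*$. Take $\psi$ with $A\psi=s\psi$ and $\psi^\top\psi=n$. With $m_y,m_x$ evaluated at $s$, put
$$Y_j=\psi_{\alpha_j}+m_y\psi_{\beta_j},\quad X_j=\psi_{\beta_j}+m_x\psi_{\alpha_j},\quad\rho_y=-\frac1{am_y},\quad\rho_x=-\frac1{bm_x}.$$
By (3.8), $\tau(m_ym_x)=s^2$, so $m_ym_x=\theta^2/\hat\lambda$. The equation $A\psi=s\psi$ and (3.8) give
$$\rho_yY=RX,\qquad\rho_xX=SY,\qquad\rho_x\rho_y=\hat\lambda.\tag{3.17}$$
Let $W$ be the $n\times n$ matrix with entries $W_{jk}=w(u_j,v_k)/n$.

**Lemma 4.** *Under the conditions of Theorem* 3 *there are events $\mathcal E_n$, with probabilities tending to one, having the following property. Let $h$ be a function of $v$ with $|h|\le1$, which may depend on the unordered set $\{v_1,\ldots,v_n\}$ and on $u_i$ for one fixed $i$. Then, uniformly in $h$,*
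$$E\{1_{\mathcal E_n}\langle Y,h-Wh\rangle_n^2\}\le C/n.$$
*The same holds for $X$ and $W^\top$, with $u$ and $v$ interchanged.*

**Proof.** Let $f$ be the vector on the vertices that equals the slice mean of $\xi$ at $x$-slices and zero at $y$-slices. Put $r=h-Wh$ and
$$Z(z)=\sum_jr_j\{(Gf)_{\alpha_j}+m_y(z)(Gf)_{\beta_j}\}.$$
We first show that $E|Z|^2\lesssim n$.

Let $H_j=|(Gf)_{\alpha_j}|+|(Gf)_{\beta_j}|$, so that $\sum H_j^2\lesssim n$, and define $\gamma_{jk}$ from $G$. Let $J,J'$ be disjoint sets of at most two edges, with $j\in J$. By (3.5), $(G^{(J)}f)_{\alpha_j}\lesssim\sum_JH_k$ and
$$(G^{(J\cup J')}f-G^{(J)}f)_{\alpha_j}\lesssim\Big(\sum_{J\times J'}\gamma_{kk'}\Big)\Big(\sum_{J\cup J'}H_k\Big).\tag{3.18}$$
We make three replacements in $Z$, each with mean square error $O_\eta(n)$.

First, replace the expression in braces by $(G^{(j)}f)_{\alpha_j}=(1+\delta_j)(Gf)_{\alpha_j}+g_j(Gf)_{\beta_j}$. The error is controlled by the Cauchy–Schwarz inequality and Lemmas 2 and 3.

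Second, replace $r_j$ by $n^{-1}\sum_{k\ne j}B_{jk}$, where $B_{jk}=w(u_j,v_k)(h_j-h_k)/w(\omega_k)$. Given $u_i$, $u_j$ and all the $v$'s, the variables $1/w(\omega_k)$, $k\ne i,j$, are bounded and independent with mean one. Also $E\{(W1)_j-1\}^2\le C/n$. So $r_j$ changes by $O(1/n)$ in mean square, and the Cauchy–Schwarz inequality applies again.

Third, replace $G^{(j)}$ by $G^{(jk)}$. By (3.18) the error is $O_\eta\{n^{-1}\sum\gamma_{jk}(H_j+H_k)\}=O_\eta(\sqrt n)$.

The result is $n^{-1}\sum_{j\ne k}Z_{jk}$, where $Z_{jk}=B_{jk}(G^{(jk)}f)_{\alpha_j}$. Exchanging $v_j$ and $v_k$ changes the sign of $B_{jk}w(\omega_j)w(\omega_k)$. Hence $B_{jk}$ is orthogonal to every random variable invariant under this exchange. For four distinct indices, define $Z'_{jk}$ and $Z'_{j'k'}$ by deleting all four edges. The orthogonality gives
$$EZ_{jk}\overline{Z_{j'k'}}=E(Z_{jk}-Z'_{jk})\overline{(Z_{j'k'}-Z'_{j'k'})}.$$
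By (3.18) and $\sum_{k'}\gamma_{kk'}^2\lesssim1$, these terms total $O_\eta(n^3)$. The terms with a repeated index total at most $Cn\sum E|Z_{jk}|^2\lesssim n^3$. Thus $E|Z|^2\lesssim n$.

Take a smooth $\varrho$ equal to one near $\tau(\lambda)^{1/2}$, with small support to the right of $s_*$. Let $\mathcal E_n$ be the event that $s$ is the only eigenvalue of $A$ in this support, that $\varrho(s)=1$, and that $|\psi^\top f|\ge n/C$. By Theorems 1 and 2, $\Pr(\mathcal E_n)\to1$. Since $m_y$ is analytic on the support of $\tilde\varrho$, on $\mathcal E_n$ we have
$$\frac1\pi\int\bar\partial\tilde\varrho(z)Z(z)\,d^2z=(\psi^\top f)\langle Y,r\rangle_n.$$
By Minkowski's inequality the left side has mean square $O(n)$. The assertion for $X$ is symmetric. ∎

Put $\boldsymbol p=W^\top Y$ and $\boldsymbol q=WX$. For each $i$, apply Lemma 4 to the bounded vector $h=S\{w(u_i,v_j)\}_{j\le n}$. For this choice $\langle Y,h\rangle_n=(WSY)_i$ and $\langle Y,Wh\rangle_n=(WS\boldsymbol p)_i$. Averaging over $i$, and using (3.17) and symmetry, we obtain in the norm $\|\cdot\|_n$
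$$\rho_x\boldsymbol q=WS\boldsymbol p+O_p(n^{-1/2}),\qquad\rho_y\boldsymbol p=W^\top R\boldsymbol q+O_p(n^{-1/2}).\tag{3.19}$$
By (ii), $\|W\|\le C$ and each singular function with a positive singular value is bounded. A variance calculation gives
$$W\xi=\lambda^{1/2}\phi+O_p(n^{-1/2}),\qquad W^\top\phi=\lambda^{1/2}\xi+O_p(n^{-1/2}).\tag{3.20}$$

By Lemma 4, (3.1) and (3.17), both $\langle\xi,Y\rangle_n$ and $\rho_x\langle\xi,X\rangle_n$ equal $\langle\xi,\boldsymbol p\rangle_n+o_p(1)$. Moreover $X_j-m_xY_j=(1-m_xm_y)\psi_{\beta_j}$. Theorem 2 therefore shows that $\langle\xi,\boldsymbol p\rangle_n$ is bounded away from zero in probability.

Let $\boldsymbol M=W^\top RWS$. By (3.19) and (3.20),
$$\boldsymbol M\boldsymbol p=\hat\lambda\boldsymbol p+O_p(n^{-1/2}),\qquad\boldsymbol M\xi=\lambda\xi+O_p(n^{-1/2}+\sigma_n).$$
Truncating the singular expansion of $w$ after index $L$ changes $W$ by a matrix whose squared Frobenius norm tends to $\sum_{l>L}\lambda_l$. With (3.1), this shows that $\boldsymbol M$ is within any prescribed distance of $\sum_{l\le L}\lambda_l\langle\xi_l,\cdot\rangle_n\xi_l$, for large $L$ and with probability tending to one. As $\lambda$ is simple, $\boldsymbol M-\hat\lambda$ is then bounded below on the orthogonal complement of $\xi$.

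Put $\epsilon_n=n^{-1/2}+\sigma_n+|\hat\lambda-\lambda|$. It follows that $\boldsymbol p$ is within $O_p(\epsilon_n)$ of an $O_p(1)$ multiple of $\xi$. By (3.19), $\boldsymbol q$ is as close to a multiple of $\phi$. Since $S-I=-(d/b)(I-Q)$ and $I-Q$ is a projection,
$$\langle(S-I)\xi,\boldsymbol p\rangle_n=O_p(\sigma_n\epsilon_n),$$
and likewise for $\langle(R-I)\phi,\boldsymbol q\rangle_n$. Take inner products of the two equations (3.19) with $\phi$ and $\xi$ respectively. Up to errors $O_p(n^{-1/2}+\sigma_n\epsilon_n)$,
$$\rho_x\langle\phi,\boldsymbol q\rangle_n=\lambda^{1/2}\langle\xi,\boldsymbol p\rangle_n,\qquad\rho_y\langle\xi,\boldsymbol p\rangle_n=\lambda^{1/2}\langle\phi,\boldsymbol q\rangle_n.$$
Hence $\hat\lambda-\lambda=O_p(n^{-1/2}+\sigma_n\epsilon_n)$. Since $\sigma_n\xrightarrow{p}0$ by (3.1), this gives (2.4). ∎

### 3.6. Proof of Theorem 4

For bounded $f$, the residuals $f(v_i)-Tf(u_i)$ are independent and centered given the $u$'s. The matrix $R$ has zero diagonal and norm at most one. A variance calculation and (3.1) give $\langle Qf,RQf\rangle_n\xrightarrow{p}\|Tf\|^2$, and this extends to all $f\in L^2$. By the minimax principle, $\ell_k\ge\lambda_k-o_p(1)$.

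For the upper bound we may assume, passing to subsequences, that $c$ is constant or tends to infinity. Fix a large $d_0$. Put $c_0=c$ in the first case and $c_0=d_0$ in the second. Discard the $r<c_0d_0$ observations with the largest $u$, so that the number left is divisible by $c_0d_0$. Relative to an independent sample of size $n-r$, the retained sample has density $\binom nr(1-\max u_i)^r$, whose second moment is bounded. So Theorem 1 applies to it with slice sizes $c_0,d_0$.

Let $P_0,Q_0$ be the corresponding projections, extended by zero. All but a bounded number of the members of an $x$-slice lie in small slices contained in it, so $\|(I-Q_0)Q\|^2=O(1/d)$. In the first case $PQ_0=P_0Q_0$, and in the second $\|P(I-P_0)\|\to0$. In both, $\|PQ-PP_0Q_0Q\|\to0$. The squared singular values of $PQ$ are $(1+a\ell_k)/c$. Theorem 1 therefore gives
$$\frac{1+a\ell_k}{c}\le\frac{\{1+(c_0-1)\lambda^*\}\{1+(d_0-1)\lambda^*\}}{c_0d_0\lambda^*}+o_p(1),$$
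where $\lambda^*=\max[\lambda_k,\{(c_0-1)(d_0-1)\}^{-1/2}]$. As $d_0\to\infty$, the fraction on the right tends to $(1+a\lambda_k)/c$ in the first case and to $\lambda_k$ in the second. Thus $\ell_k\xrightarrow{p}\lambda_k$.

The vectors $Q\xi_0,\ldots,Q\xi_k$ are asymptotically orthonormal, and
$$\sum_{l\le k}\langle Q\xi_l,RQ\xi_l\rangle_n-\sum_{l\le k}\ell_l\xrightarrow{p}0.$$
If $\lambda_k>\lambda_{k+1}$, their span must therefore approach that of $\hat\xi_0,\ldots,\hat\xi_k$. Applying this for $k$ and for $k-1$ proves the last assertion. ∎
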